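# The Optimal Iteration Complexity of Factored Methods for Matrix Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of an $n\times n$ matrix of rank $r_\star$ and condition number $\kappa$ from $m=\alpha nr_\star$ Gaussian measurements through a possibly over-parameterized factorization $LR^\top$. Alternating preconditioned gradient descent (APGD) and related methods converge locally at a rate independent of $n$ and $\kappa$. We determine how much of this speed can survive globally. We consider all methods that access the sensing matrices through products with thin factors, including preconditioned gradient descent, alternating least squares and Gauss–Newton. Over a wide range of parameters, the best such method needs
$$\Theta\!\left(\frac{\log n\,\log\kappa}{\log^2(\alpha\log\kappa)}\right)$$
iterations to reach the region of local convergence, even if spectral initialization is free. We also prove that the factor $\kappa^2$ in the best known sample complexity is necessary for a dimension-free iteration count. Both lower bounds follow from an explicit error curve, valid for every spectrum and noise level. APGD with fresh mini-batches follows the same curve from an arbitrary starting point.

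## I. Introduction

In matrix sensing, a matrix $X_\star\in\mathbb R^{n\times n}$ of rank $r_\star$ is observed through
$$y_i=\langle A_i,X_\star\rangle+s_i,\qquad i=1,\dots,m.$$
We use the standard model, in which the entries of the $A_i$ are $\mathcal N(0,1)$, the $s_i$ are $\mathcal N(0,\nu^2)$, and all are independent. Scalable algorithms store two factors $L,R\in\mathbb R^{n\times r}$ and minimize
$$f(L,R)=g(LR^\top),\qquad g(X)=\frac1{2m}\sum_{i=1}^m(\langle A_i,X\rangle-y_i)^2 .$$
Their behavior near $X_\star$ is well understood. Two issues separate that theory from a global one.

- **Initialization.** The fastest guarantees start at a distance comparable to the smallest nonzero singular value of $X_\star$, whereas practitioners often start at random.
- **Sample size.** The target has about $2nr_\star$ degrees of freedom. Guarantees based on spectral initialization use at least $\kappa^2$ times that many measurements.

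### A. Preconditioning gives a fast local rate

ScaledGD [2] and PrecGD [3] remove $\kappa$ from the local rate. Liu, Han, Tang, Tang and Wang [1] showed that alternating the updates also removes the need for damping when $r>r_\star$:
$$\textbf{APGD}\qquad L^+=L-\eta\nabla_Lf(L,R)(R^\top R)^\dagger,\qquad R^+=R-\eta\nabla_Rf(L^+,R)(L^{+\top}L^+)^\dagger .$$
They left global convergence open. Li and Huang [6] later obtained a dimension-free rate for ScaledGD from $O(\kappa^2nr_\star)$ measurements, and asked whether the $\kappa^2$ can be removed. One question lies behind both problems: **for a given number of measurements, how fast can any method based on factors converge globally?**

**Table 1.** Iterations needed to reach the region of local convergence.

| Work | Method | Start | Measurements | Iterations |
|---|---|---|---|---|
| [1] | APGD | spectral | $\kappa^2r^2n$ | independent of $n$ |
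| [6] | ScaledGD | spectral | $\kappa^2r_\star n$ | independent of $n$ |
| [4] | ScaledGD($\lambda$) | small random | $\mathrm{poly}(\kappa)r_\star^2n$ | $O(\log\kappa\log(\kappa n))$ |
| [7] | alternating least squares, rank one | random | $n\log^4n$ | $O(\log n/\log\log n)$ |
| here | best factored method | with or without spectral | $\alpha r_\star n$ | $\Theta\big(\frac{\log n\log\kappa}{\log^2(\alpha\log\kappa)}\big)$ |

### B. Weak directions must be found one scale at a time

The part of $X_\star$ that has not been fitted acts as noise and hides the weaker singular directions. Once a direction stops being hidden, finding it takes about $\log n/\log\alpha$ iterations. We show that no method can carry out these searches in parallel, so their costs add.

**Theorem 1 (Informal).** *Let $\nu=0$, and suppose that*
$$2\log\kappa\le r_\star,\qquad 2r_\star\le r\le\sqrt n,\qquad C\le\alpha\le\min\{\kappa/C,\,n\},\qquad\kappa\le n^{\log n}.$$
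*Let $T^\star$ be the least number of iterations in which some factored method reaches Frobenius error $\sigma_{r_\star}(X_\star)/2$, with probability at least $1/2$, on every target of rank $r_\star$ and condition number at most $\kappa$. With or without a spectral start,*
$$T^\star\asymp\frac{\log n\,\log\kappa}{\log^2(\alpha\log\kappa)} .$$

The contributions are as follows.

- We bound from below the error of every factored method at every iteration, for every spectrum (Theorem 2). This gives the lower half of Theorem 1 and the necessity of $\kappa^2$.
- We give a method that attains the bound of Theorem 1 without sample splitting, down to $m=Cnr_\star$ (Theorem 3).
- We show that APGD with fresh mini-batches follows the lower bound on every spectrum (Theorem 4).

## II. Related work

**Preconditioning and sample size.** Stöger and Zhu [5] proved that factored gradient descent succeeds with $O(\kappa^2nr_\star)$ measurements, and [6] did so for ScaledGD. The dependence on $\kappa$ can be avoided by returning repeatedly to a spectral computation. Examples are projected gradient descent [9], its approximate version [10] and stagewise alternating minimization [11]. A multiscale initialization plays this role for matrix completion in [12]. If each multiplication by a thin matrix is counted, approximate projection takes $O(\log n\log(\kappa r_\star))$ steps. Algorithm 1 builds on this stagewise idea.

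**Random initialization.** Global guarantees appear in [4], [7] and [8]. The last gives sharp predictions for rank-one alternating minimization with fresh samples. Our analysis of APGD is related to the noisy power method of Hardt and Price [13].

**Lower bounds.** The iteration lower bounds for this model that we know concern particular algorithms [8], [14]. The closest general result is due to Simchowitz, El Alaoui and Recht [15], who treat matrix-vector queries to a spiked random matrix. The idea that overlap and information limit each other is theirs. Their noise is external and fixed. Here it is generated by the algorithm's own error on a reused sample, which is what produces the product $\log n\log\kappa$. The bounds of Celentano, Montanari and Wu [16] for general first-order methods keep the iteration count fixed as $n$ grows. Our use of Gaussian conditioning comes from the analysis of message passing [17].

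## III. Main results

### A. Preliminaries

**Notation.** The operator norm is $\|\cdot\|$, and $P_{\mathcal S}$ projects onto $\mathcal S$. The letters $C,c$ denote absolute constants, $C_0$ and $C_1$ are fixed large absolute constants, and $n$ is sufficiently large. We write $\alpha=m/(nr_\star)$.

**Definition 1 (Factored method).** A factored method of width $r$ knows $y$ and may use private randomness. In round $t=1,2,\dots$ it chooses $L_t,R_t\in\mathbb R^{n\times r}$ as measurable functions of everything it has seen. It then receives the answer
$$(A_iR_t,\ A_i^\top L_t)_{i=1}^m .$$
Its $t$-th iterate is $X_t=L_tR_t^\top$. It has a *spectral start* if it is also given the full matrix $\sum_iy_iA_i$ in advance, and a *cold start* otherwise.

Memory and computation are unrestricted. An iteration of gradient descent, ScaledGD, PrecGD, Riemannian gradient descent or Gauss–Newton is one round. An iteration of APGD or exact alternating least squares is two. A spectral computation after the start is charged one round per multiplication.

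Let $\mathcal U_t$ and $\mathcal V_t$ be the spans of the columns of $L_1,\dots,L_t$ and of $R_1,\dots,R_t$. Define
$$\mathcal P_t^\perp Z=P_{\mathcal U_t}^\perp ZP_{\mathcal V_t}^\perp,\qquad \mathcal P_tZ=Z-\mathcal P_t^\perp Z .$$
The first $t$ answers are equivalent to $(\mathcal P_tA_i)_i$.

**Definition 2 (Schedule).** Fix $\sigma_1\ge\dots\ge\sigma_{r_\star}>0$ and $\nu\ge0$, and put $\gamma=C_0m/n$. For a cold start, let $I_1=\{1,\dots,r_\star\}$. For a spectral start, let $I_1=\{k:\gamma\sigma_k^2\le\nu^2+\sum_j\sigma_j^2\}$. Set
$$d_t^2=\sum_{k\in I_t}\sigma_k^2,\qquad w_t^2=\nu^2+d_t^2,\qquad \Lambda_k(t)=\frac{\gamma\sigma_k^2}{w_t^2},$$
$$\Pi_k(t)=\prod_{s<t}\max\{1,\Lambda_k(s)\},\qquad I_{t+1}=\{k\in I_t:\Pi_k(t+1)\le n^{1/10}\}.$$
Once $I_t$ is empty, it stays empty.

Here $I_t$ lists the directions not yet found, and $w_t$ is the noise level they create together with $\nu$. The number $\Lambda_k(t)$ is the signal-to-noise ratio of direction $k$. It is nondecreasing in $t$.

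### B. Main theorem: a lower bound for every spectrum

Let $X=\sum_k\sigma_ku_kv_k^\top$, where $(u_k)$ and $(v_k)$ are independent uniformly random orthonormal families. Take $X_\star=\lambda X$ and noise level $\lambda\nu$. For a cold start, $\lambda=1$. For a spectral start, $\log\lambda$ is independent and uniform on $[0,1]$.

**Theorem 2.** *Let $r_\star\le n/2$ and $m\ge nr_\star$. For every factored method of width $r$ and every $T\ge1$, with probability at least $1-CrT^3n^{-9/10}$,*
$$\|X_t-X_\star\|_F^2\ge\tfrac12\lambda^2d_t^2\qquad\text{for all }t\le T .$$

**Fixed targets.** By averaging, every method has a fixed hard target. Suppose a method commutes with rotations and rescaling, as spectrally initialized APGD does. Then the bound holds for every target with the given singular values.

**Initialization.** We have $\Lambda_k(t)\le\gamma$ for $k\in I_t$. After a cold start, the relative error therefore stays above $1/\sqrt2$ for $\log n/(10\log\gamma)$ rounds. So the dimension-free guarantee of [1] cannot extend to random starts when $m=n^{1+o(1)}$.

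In the next two corollaries, $\nu=0$, $\alpha\ge1$ and $r_\star\le r\le\sqrt n$. They hold for every factored method, even with a spectral start, with probability $1-o(1)$.

**Corollary 1 (Many scales).** *Let $1\le J\le\min\{r_\star/2,n^{1/10}\}$ be an integer, let $\Gamma=4C_0\alpha J$, and suppose $\kappa^2\ge\Gamma^J$. There is a spectrum of rank $r_\star$ and condition number $\kappa$ for which*
$$\|X_t-X_\star\|_F^2\ge\frac12\Big\lfloor\frac{r_\star}{2J}\Big\rfloor\sigma_{r_\star}(X_\star)^2\qquad\text{for all }t\le\frac{J\log n}{10\log\Gamma}.$$

**Corollary 2 (The factor $\kappa^2$ is necessary).** *Let $r_\star\ge2$ and $m\le\kappa^2nr_\star/(2C_0)$. For the spectrum $(\kappa,\dots,\kappa,1)$,*
$$\|X_t-X_\star\|_F^2\ge\tfrac12\sigma_{r_\star}(X_\star)^2\qquad\text{for all }t\le\frac{\log n}{10\log(\kappa^2r_\star)}.$$

**Remark 1 (Comparison with [6]).** Fix $r_\star\ge2$ and $\kappa$, and let $n$ grow. With $C\kappa^2nr_\star$ measurements, spectrally initialized ScaledGD needs a number of iterations independent of $n$ [6]. With $c\kappa^2nr_\star$ measurements, no factored method has this property. The $\kappa^2$ can thus be removed only by giving up the dimension-free iteration bound.

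### C. Matching upper bounds

Write $\mathcal P$ for the current $\mathcal P_t$. Our optimal method uses three operations.

- **Fit** (no round). Let $\widehat X$ minimize $g$ over matrices of rank at most $2r_\star$ in the range of $\mathcal P$. Put $\hat\tau=(8g(\widehat X))^{1/2}$, and stop if $\hat\tau=0$.
- **Refine** (one round). Query factors of $\widehat X$, then fit.
- **Probe($H$)** ($2q+1$ rounds, where $q=1+\lceil2\log n/\log H\rceil$). Freeze $M=-\mathcal P^\perp\nabla g(\widehat X)$ and draw a Gaussian $R\in\mathbb R^{n\times r_\star}$. Compute $(M^\top M)^qR$, query it as a right factor, then fit.

> **Algorithm 1.** Input: $r_\star$ and $\kappa$.
> 1. Fit, which gives $\widehat X=0$. Set $\mu=\mu_1=\hat\tau/\sqrt{r_\star}$.
> 2. While $\mu>\mu_1/(3\kappa\alpha^{1/3})$:
>    - if $\alpha<\log\kappa$, refine $\lceil\log\log\kappa\rceil$ times;
>    - set $H=\big(\mu\sqrt{m/n}/(8\hat\tau)\big)^{1/2}$, run Probe($H$), and replace $\mu$ by $\mu/H$.
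> 3. Refine repeatedly.

**Theorem 3.** *Let $\nu=0$, $2r_\star\le n$, $C_1\le\alpha\le\min\{\kappa,n\}$ and $\kappa\le n^{\log n}$. Fix a target of rank $r_\star$ and condition number at most $\kappa$. With probability at least $1-1/n$, Algorithm 1 has width $2r_\star$ and reaches Frobenius error $\varepsilon\sigma_{r_\star}(X_\star)$, for every $\varepsilon\in(0,1)$, within*
$$C\,\frac{\log n\log\kappa}{\log^2(\alpha\log\kappa)}+C\,\frac{\log(1/\varepsilon)}{\log\alpha}\quad\text{rounds.}$$

The next theorem shows that APGD follows the schedule on every spectrum.

**Theorem 4.** *Let $\max\{2r_\star,\log n\}\le r\le n/2$ and $m\ge nr$. Fix any target, and let $d_J$ denote its cold-start schedule for sample size $m$. Run APGD with $\eta=1$ from any $X_0=L_0R_0^\top\ne X_\star$ with $R_0$ of rank $r$, using $C_1m$ fresh measurements in each half-step. Put $w_0^2=\|X_0\|_F^2+\|X_\star\|_F^2+\nu^2$. For any $J\ge1$ and $0<\varepsilon\le w_0$, after*
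$$t=\left\lceil CJ+\frac{C\log(w_0/\varepsilon)}{\log(C_0m/(nr))}\right\rceil$$
*half-steps, the squared Frobenius error is at most $2d_J^2+\nu^2nr/m+3\varepsilon^2$ with probability at least $1-t/n^2$.*

**Remark 2.** Compare APGD with any cold-start method that runs for $J$ rounds on $m$ measurements. APGD matches its error, up to a constant and the statistical floor, in $O(J)$ steps plus a dimension-free linear phase. The price is a factor $O(t)$ in the number of measurements.

## IV. Key idea and proof sketch

### A. The error is its own noise

For a fixed error matrix $E$, the noiseless gradient is approximately $E+\|E\|_FG/\sqrt m$, with $G$ standard Gaussian. Multiplying by this matrix amplifies the squared overlap with an unfitted direction $k$ by about $m\sigma_k^2/(n\|E\|_F^2)$. This explains the schedule. The proof must show that memory, exact subproblem solves and reuse of the sample give no faster route.

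### B. Isolating one singular pair

Fix $k\in I_1$. Let $\mathcal G$ consist of the method's initial information and all singular vectors except $(u_k,v_k)$. Define the overlap
$$\phi_t^k=\|P_{\mathcal U_t+\operatorname{span}\{u_j:j\ne k\}}u_k\|^2+\|P_{\mathcal V_t+\operatorname{span}\{v_j:j\ne k\}}v_k\|^2 .$$
Conditioning on the other singular vectors does not remove the noise they create, because the corresponding entries of the $A_i$ are still unseen.

Let $S$ be the first round with $\phi_t^k>1/64$ or $\|\mathcal P_t^\perp X\|_F^2<d_t^2/2$. Let the transcript $\mathcal T_t$ consist of $t^*=\min\{t,S-1\}$ and the first $t^*$ answers. Define the mean overlap and the conditional mutual information
$$\Psi_k(t)=\mathbb E\,\phi^k_{\min\{t,S\}},\qquad \mathcal I_t=I(u_k,v_k;\mathcal T_t\mid\mathcal G).$$

### C. Proof outline

Lemmas 2 and 3 are stated in the reduced model of Appendix A. For a cold start, this is the original model.

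**Lemma 1 (Small overlaps force a large error).** *For every index set $I$,* $\|\mathcal P_t^\perp X\|_F^2\ge\sum_{k\in I}\sigma_k^2(1-\phi_t^k)$.

**Lemma 2 (Overlap requires information).** *For $0\le t<T$,* $\Psi_k(t+1)\le\frac{32}n(\mathcal I_t+rT)+2e^{-n/2}$.

**Lemma 3 (Information requires overlap).** *For $k\in I_t$,* $\mathcal I_t\le1+\log(t+1)+Cm\sigma_k^2w_t^{-2}\Psi_k(t)$, *where $C$ does not depend on $C_0$.*

*Proof.* See Appendices B and C.

Lemma 3 is the main step. The information gained in successive rounds telescopes, so the last term of its bound has no factor $t$. Lemmas 2 and 3 together reproduce the schedule, and Lemma 1 shows that the stopping time rarely occurs early.

## V. Conclusion

We determined the global iteration complexity of factored methods for Gaussian matrix sensing up to a constant factor, in the range of Theorem 1. Preconditioning removes $\kappa$ from the local rate, but each scale of the spectrum still costs a separate search.

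Our results count rounds of access to the sensing matrices, not arithmetic operations. Theorem 4 uses fresh batches, and we have not shown that APGD attains the bound on a single sample of size $O(nr)$.

## References

[1] Z. Liu, Z. Han, Y. Tang, S. Tang and Y. Wang, "Efficient over-parameterized matrix sensing from noisy measurements via alternating preconditioned gradient descent," arXiv:2502.00463.

[2] T. Tong, C. Ma and Y. Chi, "Accelerating ill-conditioned low-rank matrix estimation via scaled gradient descent," *JMLR*, 2021.

[3] J. Zhang, S. Fattahi and R. Y. Zhang, "Preconditioned gradient descent for over-parameterized nonconvex matrix factorization," *NeurIPS*, 2021.

[4] X. Xu, Y. Shen, Y. Chi and C. Ma, "The power of preconditioning in overparameterized low-rank matrix sensing," *ICML*, 2023.

[5] D. Stöger and Y. Zhu, "Non-convex matrix sensing: Breaking the quadratic rank barrier in the sample complexity," arXiv:2408.13276.

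[6] Z. Li and M. Huang, "Scaled gradient descent for ill-conditioned low-rank matrix recovery with optimal sampling complexity," arXiv:2604.00060.

[7] K. Lee and D. Stöger, "Randomly initialized alternating least squares: Fast convergence for matrix sensing," arXiv:2204.11516.

[8] K. A. Chandrasekher, M. Lou and A. Pananjady, "Alternating minimization for generalized rank one matrix sensing," arXiv:2207.09660.

[9] P. Jain, R. Meka and I. Dhillon, "Guaranteed rank minimization via singular value projection," *NIPS*, 2010.

[10] C. Hegde, P. Indyk and L. Schmidt, "Fast recovery from a union of subspaces," *NIPS*, 2016.

[11] P. Jain, P. Netrapalli and S. Sanghavi, "Low-rank matrix completion using alternating minimization," *STOC*, 2013.

[12] J.-F. Cai, X. Lu and J. You, "Near-optimal nonconvex matrix completion," arXiv:2609.17048.

[13] M. Hardt and E. Price, "The noisy power method," *NIPS*, 2014.

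[14] N. Xiong, L. Ding and S. S. Du, "How over-parameterization slows down gradient descent in matrix sensing," *ICLR*, 2024.

[15] M. Simchowitz, A. El Alaoui and B. Recht, "Tight query complexity lower bounds for PCA via finite sample deformed Wigner law," *STOC*, 2018.

[16] M. Celentano, A. Montanari and Y. Wu, "The estimation error of general first order methods," *COLT*, 2020.

[17] M. Bayati and A. Montanari, "The dynamics of message passing on dense graphs," *IEEE Trans. Inf. Theory*, 2011.

[18] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," 2012, and *High-Dimensional Probability*, 2018.

[19] E. Candès and Y. Plan, "Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements," *IEEE Trans. Inf. Theory*, 2011.

[20] D. Bakry, I. Gentil and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, 2014.

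## Appendix

### A. Preliminaries

We use four standard facts.

**(F1)** [18] A $p\times p'$ standard Gaussian matrix has norm at most $\sqrt p+\sqrt{p'}+x$ with probability at least $1-e^{-x^2/2}$. If $p=p'$, its least singular value is below $x/\sqrt p$ with probability at most $Cx$.

**(F2)** [19] Let $\mathcal AZ=m^{-1/2}(\langle A_i,Z\rangle)_i$ and $m\ge C\delta^{-2}\log(2/\delta)np$. With probability at least $1-e^{-cn}$, all $Z,Z'$ of rank at most $p$ satisfy $|\langle\mathcal AZ,\mathcal AZ'\rangle-\langle Z,Z'\rangle|\le\delta\|Z\|_F\|Z'\|_F$.

**(F3)** (Bakry–Émery and Herbst [20]) Consider a density $e^{-\Phi}$ on a compact connected Riemannian manifold with $\mathrm{Ric}+\nabla^2\Phi\succeq K>0$. Every $a$-Lipschitz $F$ satisfies $\mathbb Ee^{F-\mathbb EF}\le e^{a^2/(2K)}$.

**(F4)** (Gaussian log-Sobolev inequality [20]) If $q$ is a Gaussian density with covariance $\Sigma$, then $\mathrm{KL}(p\|q)\le\frac12\mathbb E_p\|\Sigma^{1/2}\nabla\log(p/q)\|^2$.

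**The reduced model.** Condition on the method's private randomness. Treat the noise as one extra coordinate that is never revealed, so that
$$\bar X=(X,\nu),\qquad y_i=\lambda\langle\bar A_i,\bar X\rangle,$$
where $\bar A_i$ is standard Gaussian in $\mathbb R^{n\times n}\oplus\mathbb R$. We write $|\cdot|$ for the Euclidean norm there, and $\mathcal P_t^\perp$ keeps the extra coordinate.

For a cold start, $y$ is independent of $X$. Given both, the $\bar A_i$ are independent standard Gaussians conditioned on
$$\langle\bar A_i,\bar X\rangle=c_i,\tag{1}$$
with $c_i=y_i$.

For a spectral start, recombine the measurements by an orthogonal matrix that depends only on $y$ and has first row $y/\|y\|$. Put $\hat x=\bar X/|\bar X|$ and $\chi=\|y\|/(\lambda|\bar X|)$. The recombined vectors have the form
$$\mathbf 1_{\{i=1\}}\chi\hat x+\bar G_i-\langle\bar G_i,\hat x\rangle\hat x,$$
with independent standard Gaussians $\bar G_i$. The spectral start reveals the matrix part $Y$ of the first one.

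Let $\zeta=\log(\|y\|/|\bar X|)$. The pair $(\chi,\zeta)$ is independent of $X$, of $y/\|y\|$ and of the $\bar G_i$. Its density is $p_m(\chi)\mathbf 1\{0\le\zeta-\log\chi\le1\}$, where $p_m$ is the chi density with $m$ degrees of freedom.

The density $p_m$ is bounded, has mode $\sqrt{m-1}$, and satisfies $(\log p_m)''\le-1$. So it is at most $C$ times the $\mathcal N(\sqrt{m-1},1)$ density. Moreover, outside an event of probability $2e^{-cm}$ we have $\sqrt m/2\le\chi\le2\sqrt m$, which confines $\zeta$ to a fixed interval of length 3.

We may therefore take $\chi\sim\mathcal N(\sqrt{m-1},1)$ and $\zeta$ independent and uniform on that interval. This costs a factor $C$ and an additive $2e^{-cm}$ in any failure probability. Now $y$ is independent of everything else, and
$$Y=\sqrt{m-1}\,X/|\bar X|+G$$
with $G$ standard Gaussian. The other $m-1$ vectors, which we rename $\bar A_i$, satisfy (1) with $c_i=0$. The original answers can be computed from $y$, $Y$ and the answers for these vectors.

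**Conditioning.** In both cases, given $X$, the initial information and the first $t$ answers, the $\mathcal P_t^\perp\bar A_i$ are independent standard Gaussians on the range of $\mathcal P_t^\perp$, conditioned only on (1). This follows by induction. The next subspace is fixed given the past, and orthogonal components of a standard Gaussian are independent.

**A restricted norm.** Let $\mathsf R^2$ be the supremum of $\sum_i\langle\bar A_i,\bar Z\rangle^2$ over all $|\bar Z|\le1$ whose matrix part has rank at most $2r_\star$. In the spectral case, projecting $\bar Z$ orthogonally to $\hat x$ raises this rank to at most $3r_\star$.

In both cases $\mathsf R$ is thus bounded by the norm of an unconditioned Gaussian operator on a set of Gaussian width $C\sqrt{nr_\star}\le C\sqrt m$. By Chevet's inequality and Gaussian concentration [18], $\mathbb P(\mathsf R>C\sqrt m+x)\le e^{-x^2/2}$. Hence
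$$\mathbb E(\mathsf R^2-Cm)_+\le1.\tag{2}$$

### B. Proof of Lemmas 1 and 2

*Proof of Lemma 1.* Let $P$ project onto $\mathcal U_t+\operatorname{span}\{u_j:j\notin I\}$, and define $Q$ likewise on the right. With $X_I=\sum_{k\in I}\sigma_ku_kv_k^\top$,
$$\|\mathcal P_t^\perp X\|_F^2\ge\|P^\perp X_IQ^\perp\|_F^2\ge\|X_I\|_F^2-\|PX_I\|_F^2-\|X_IQ\|_F^2 .$$
The right side equals $\sum_{k\in I}\sigma_k^2(1-\|Pu_k\|^2-\|Qv_k\|^2)$. For $k\in I$ we have $\|Pu_k\|^2+\|Qv_k\|^2\le\phi_t^k$. ∎

*Proof of Lemma 2.* Given $\mathcal G$, the pair $(u,v)=(u_k,v_k)$ ranges over a product of two unit spheres, in spaces of dimension $n-r_\star+1$. For a cold start it is uniform. For a spectral start its density is proportional to $\exp(\beta u^\top\widetilde Yv)$. Here $\widetilde Y$ is the compression of $Y$ to these two spaces, and
$$\beta=\sqrt{m-1}\,\sigma_k/|\bar X|\le\sqrt{n/C_0}$$
because $k\in I_1$.

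By (F1), the $\mathcal G$-measurable event $\|\widetilde Y\|\le4\sqrt n$ fails with probability at most $e^{-n/2}$. On this event, the second derivative of the exponent along a unit-speed geodesic is at most $2\beta\|\widetilde Y\|\le n/8$ in absolute value. The Ricci curvature is at least $n/2-1$. So (F3) applies with $K=n/4$.

The symmetry $(u,v)\mapsto(-u,-v)$ shows that $u$ has conditional mean zero. Thus $\mathbb E[e^{\langle a,u\rangle}\mid\mathcal G]\le e^{2\|a\|^2/n}$. Integrating over $a\sim\mathcal N(0,\frac n8P_{\mathcal S})$ gives, for every subspace $\mathcal S$,
$$\mathbb E\big[e^{n\|P_{\mathcal S}u\|^2/16}\mid\mathcal G\big]\le2^{\dim\mathcal S/2}.\tag{3}$$

The pair $(\mathcal G,\mathcal T_t)$ determines all queries up to round $t^*+1=\min\{t+1,S\}$. Since $u$ is orthogonal to the other $u_j$, the first term of $\phi^k_{t^*+1}$ equals $\|P_{\mathcal S}u\|^2$, where $\mathcal S$ is determined by $(\mathcal G,\mathcal T_t)$ and has dimension at most $rT$.

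Apply the inequality $\mathbb E_pF\le\mathrm{KL}(p\|q)+\log\mathbb E_qe^F$, with $p$ and $q$ the laws of $(u,v)$ given $(\mathcal G,\mathcal T_t)$ and given $\mathcal G$. Using (3) and averaging,
$$\mathbb E\|P_{\mathcal S}u\|^2\le\tfrac{16}n(\mathcal I_t+rT)+e^{-n/2}.$$
The same bound holds for $v$. ∎

### C. Proof of Lemma 3

Put $D=\sigma_ku_kv_k^\top$ and $\bar X'=\bar X-D$. Define
$$\tau_s=|\mathcal P_s^\perp\bar X|,\qquad \tau_s'^2=|\mathcal P_s^\perp\bar X'|^2+\sigma_k^2,\qquad\Delta_s^2=\sigma_k^2\phi_s^k,\qquad\mathcal H_s=\mathcal P_s-\mathcal P_{s-1}.$$

**Step 1: comparing $\tau_s$ and $\tau_s'$.** We have $|\mathcal P_sD|\le\Delta_s$. The columns of the matrix part of $\mathcal P_s^\perp\bar X'$ lie in $\mathcal U_s+\operatorname{span}\{u_j:j\ne k\}$, so $|\langle\mathcal P_s^\perp\bar X',D\rangle|\le\tau_s'\Delta_s$. Also,
$$\tau_s^2-\tau_s'^2=2\langle\mathcal P_s^\perp\bar X',D\rangle-|\mathcal P_sD|^2 .$$
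For $s<S$ we have $\Delta_s\le\sigma_k/8\le\tau_s'/8$. Hence $|\tau_s^2-\tau_s'^2|\le\frac{17}8\tau_s'\Delta_s$, which gives
$$0.73\le\frac{\tau_s^2}{\tau_s'^2}\le1.27,\qquad\Big|\frac{\tau_s}{\tau_s'}-\frac{\tau_s'}{\tau_s}\Big|\le\frac{3\Delta_s}{\tau_s'}.\tag{4}$$

**Step 2: one round.** Condition on $X$, the initial information and the first $s-1$ answers. These determine whether $s<S$; suppose they do give $s<S$. By Appendix A, the new data $h_i=\mathcal H_s\bar A_i$ are independent, with densities
$$p_i\propto\exp\big(-\tfrac12|h_i|^2-\tfrac12\omega_i^2\big),\qquad\omega_i=\frac{\langle\mathcal P_{s-1}\bar A_i+h_i,\bar X\rangle-c_i}{\tau_s}.$$
Define $\omega_i'$ and a reference density $q_i$ by replacing $(\bar X,\tau_s)$ with $(\bar X',\tau_s')$. The reference depends only on $\mathcal G$ and the past answers.

The density $q_i$ is Gaussian with covariance $\Sigma=(I+bb^\top)^{-1}$, where $b=\mathcal H_s\bar X'/\tau_s'$. Thus $\Sigma\preceq I$ and
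$$|\Sigma^{1/2}b|^2=\frac{|b|^2}{1+|b|^2}=1-\frac{\tau_s'^2}{\tau_{s-1}'^2}.$$
Differentiating in $h_i$ gives
$$\nabla\log\frac{p_i}{q_i}=\left[\Big(\frac{\tau_s}{\tau_s'}-\frac{\tau_s'}{\tau_s}\Big)\omega_i-\frac{\langle\bar A_i,\mathcal P_sD\rangle}{\tau_s'}\right]b-\omega_i\frac{\mathcal H_sD}{\tau_s}.$$

By (1), $\omega_i=-\langle\bar A_i,\mathcal P_s^\perp\bar X\rangle/\tau_s$, so $\sum_i\omega_i^2\le\mathsf R^2$. Since $\mathcal P_sD$ has rank at most 2, we also have $\sum_i\langle\bar A_i,\mathcal P_sD\rangle^2\le\mathsf R^2\Delta_s^2$. By (F4) and (4), $\sum_i\mathrm{KL}(p_i\|q_i)$ is at most the conditional expectation of $\mathsf R^2a_s$, where
$$a_s=16\Delta_s^2\Big(\frac1{\tau_s'^2}-\frac1{\tau_{s-1}'^2}\Big)+\frac{|\mathcal H_sD|^2}{\tau_s^2}.$$

**Step 3: telescoping.** The sequence $\Delta_s$ is nondecreasing, while $\tau_s$ and $\tau_s'$ are nonincreasing. Also $\sum_{s\le t^*}|\mathcal H_sD|^2\le\Delta_{t^*}^2$. If $t^*\ge1$, then $t^*<S$ gives $\tau_{t^*}^2\ge w_t^2/2$. Using (4),
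$$\sum_{s\le t^*}a_s\le\frac{22\Delta_{t^*}^2}{\tau_{t^*}^2}\le\frac{44\sigma_k^2}{w_t^2}\phi_{t^*}^k\le1.\tag{5}$$
The last inequality uses $k\in I_t$ and $\phi_{t^*}^k\le1/64$. If $t^*=0$, the sum is empty.

Build a reference law for $\mathcal T_t$ by drawing its length uniformly from $\{0,\dots,t\}$ and drawing the answers from the $q_i$. Given $\mathcal G$, this law does not depend on $(u_k,v_k)$. So $\mathcal I_t$ is at most the expected divergence of the true conditional law of $\mathcal T_t$ from it.

At the realized transcript, the likelihood ratio is $t+1$ times the product of the ratios $p_i/q_i$ over the rounds $s\le t^*$. The event $\{s\le t^*\}$ is decided before the $s$-th answer, so Step 2 gives
$$\mathcal I_t\le\log(t+1)+\mathbb E\Big[\mathsf R^2\sum_{s\le t^*}a_s\Big].$$
Now apply (2) and (5), together with $\phi_{t^*}^k\le\phi^k_{\min\{t,S\}}$. ∎

### D. Proof of Theorem 2

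Choose $C_0$ to be at least 32 times the constant in Lemma 3, and put $b_0=CrT/n$. Lemmas 2 and 3 give
$$\Psi_k(1)\le b_0,\qquad\Psi_k(t+1)\le b_0+\Lambda_k(t)\Psi_k(t)\quad(k\in I_t,\ t<T).$$
By induction, for $k\in I_t$ and $t\le T$,
$$\Psi_k(t)\le b_0t\,\Pi_k(t)\le b_0Tn^{1/10}.$$

Suppose $t$ is the first round with $\|\mathcal P_t^\perp X\|_F^2<d_t^2/2$. Apply Lemma 1 to $\{k\in I_t:\phi_t^k\le1/64\}$. It shows that the remaining indices of $I_t$ carry at least a third of $d_t^2$. For each of them, $\phi^k_{\min\{t,S\}}>1/64$, where $S$ is the stopping time of that index.

Markov's inequality for $\sum_{k\in I_t}\sigma_k^2\phi^k_{\min\{t,S\}}$ therefore bounds the probability of this event by $192\,b_0Tn^{1/10}$. Summing over $t\le T$ and returning to the original model gives failure probability $CrT^3n^{-9/10}$.

Finally, $\mathcal P_t^\perp X_t=0$, so $\|X_t-X_\star\|_F\ge\lambda\|\mathcal P_t^\perp X\|_F$. ∎

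### E. Proof of the corollaries and of Theorem 1

*Corollary 1.* Put $h=\lfloor r_\star/(2J)\rfloor\ge r_\star/(4J)$, so that $\gamma\le h\Gamma$. For $j=1,\dots,J$, let group $j$ consist of $h$ singular values with square $\Gamma^{J-j}$. Let the remaining values, of which there are at least $h$, equal $\kappa$. All $J$ groups lie in $I_1$, because $\gamma\Gamma^{J-1}\le h\kappa^2$.

While group $j$ lies in $I_t$, we have $w_t^2\ge h\Gamma^{J-j}$. So $\Lambda_k(t)\le\Gamma$ on group $j$, and $\Lambda_k(t)\le1$ on all later groups. Thus $\Pi_k$ still equals 1 on a group when its predecessor leaves. That group then stays for more than $\log n/(10\log\Gamma)$ further rounds. Add these times and apply Theorem 2 with $T\le J\log n$. ∎

*Corollary 2.* Here $\gamma\le(r_\star-1)\kappa^2$, so the last index lies in $I_1$. While it remains in $I_t$, its ratio $\Lambda_k(t)$ is at most $\gamma\le\kappa^2r_\star$. ∎

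*Theorem 1.* Take $J=\lfloor2\log\kappa/\log(4C_0\alpha\log\kappa)\rfloor$. The hypotheses give $1\le J\le\log\kappa\le r_\star/2$ and $\Gamma^J\le\kappa^2$. Corollary 1 gives the lower bound. Theorem 3 with $\varepsilon=1/2$ gives the upper bound. ∎

### F. Proof of Theorem 3

Use (F2) with $p=5r_\star$ and $\delta=\alpha^{-1/3}$. Write $Z=\mathcal P^\perp X_\star$ and $\tau=\|Z\|_F$. Neither $\tau$ nor $\|Z\|$ ever increases.

**Fit.** Put $F=\widehat X-\mathcal PX_\star$, which is orthogonal to $Z$. The residual is $\varrho=\mathcal A(Z-F)$. Since $\mathcal PX_\star$ is feasible, $\|\varrho\|\le\|\mathcal AZ\|$. This gives $\|\mathcal AF\|^2\le2\langle\mathcal AF,\mathcal AZ\rangle$, and hence
$$\|F\|_F\le3\delta\tau,\qquad\tau\le\hat\tau\le3\tau,\qquad\|\widehat X-X_\star\|_F\le2\tau .$$

**Refine.** Take $\xi\ge\|Z\|$. Split $X_\star=X_++X_-$ into the parts with singular values at least $\xi$ and below $\xi$. Then $X_+=\widehat X+Z+B$, where $B=-F-X_-$. After the query, the left and right complement projections $P^\perp,Q^\perp$ annihilate $\widehat X$. Using $X_+=X_+X_+^\dagger X_+$,
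$$P^\perp X_+Q^\perp=P^\perp BX_+^\dagger X_+Q^\perp+P^\perp ZX_+^\dagger(Z+B)Q^\perp .$$
Therefore
$$\tau_{\rm new}\le(\|Z\|/\xi+6\delta)\tau+3\|X_-\|_F.\tag{6}$$

**Probe.** By the conditioning statement of Appendix A,
$$M=c'Z+\frac{\|\varrho\|}{\sqrt m}G',\qquad c'=\frac{\langle\varrho,\mathcal AZ\rangle}{\tau^2},$$
where $G'$ is conditionally standard Gaussian on the part of the range of $\mathcal P^\perp$ orthogonal to $Z$. By (F2), $c'\ge1/2$. By (F1), except with probability $Ce^{-n/2}$,
$$\|M-c'Z\|\le\theta:=2\hat\tau\sqrt{n/m}.$$
In particular, $\sigma_{r_\star+1}(M)\le\theta$.

We now use the usual subspace iteration estimate. Let $V$ hold the top $r_\star$ right singular vectors of $M$. By (F1), $\|R\|\|(V^\top R)^{-1}\|\le n^3$ except with probability $Cn^{-2}$.

Let $\mathcal S$ be the range of $(M^\top M)^qR$. Let $v$ be a right singular vector of $M$ with singular value $\sigma>H\theta$. The vector $\sigma^{-2q}(M^\top M)^qR(V^\top R)^{-1}V^\top v$ lies in $\mathcal S$ and is within $n^3(\theta/\sigma)^{2q}$ of $v$. So $\sigma\|P_{\mathcal S}^\perp v\|\le\theta/n$, and consequently $\|MP_{\mathcal S}^\perp\|\le(H+1)\theta$. For $H\ge2$ this gives
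$$\|Z_{\rm new}\|\le\|ZP_{\mathcal S}^\perp\|\le4H\theta=\mu/H.\tag{7}$$

**Counting rounds.** Initially $\tau\le\sqrt{r_\star}\mu$. Whenever this inequality holds, $H^2\ge\sqrt\alpha/24$, so $H\ge\alpha^{1/5}\ge2$. By (7), every pass of the loop ends with $\|Z\|\le\mu$, which preserves the inequality. Put $K=\log\kappa$. The loop ends once $\log\mu$ has fallen by at most $3K$.

If $\alpha\ge K$, there are at most $CK/\log\alpha$ passes. Each takes at most $C\log n/\log\alpha$ rounds, as required.

Suppose $\alpha<K$, and let $\mu_j$ be the value of $\mu$ in pass $j$. Call that pass *heavy* if $j=1$ or
$$\sum_{\sigma_k<4\mu_j}\sigma_k^2>r_\star\mu_j^2/\sqrt K .$$
The $\mu_j$ at least halve, so $\sum_j\sum_{\sigma_k<4\mu_j}\sigma_k^2/\mu_j^2\le22r_\star$. There are thus at most $1+22\sqrt K$ heavy passes. They take $C\sqrt K\log n$ rounds in total.

In any other pass, (6) with $\xi=4\mu_j$ gives $\tau_{\rm new}\le\tau/e+3\|X_-\|_F$. The $\lceil\log K\rceil$ refinements leave $\tau\le6\sqrt{r_\star}\mu_jK^{-1/4}$, so $H\ge K^{1/8}$. There are at most $CK/\log K$ such passes. Each takes at most $C(\log K+\log n/\log K)\le C\log n/\log K$ rounds, because $K\le\log^2n$. The total is at most $CK\log n/\log^2K$, as required.

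After the loop, $\|Z\|\le\delta\sigma_{r_\star}$, because $\mu_1\le3\sigma_1$. Taking $\xi=\sigma_{r_\star}$ in (6), each refinement multiplies $\tau$ by at most $7\delta\le\alpha^{-1/4}$. So $C+C\log(r_\star/\varepsilon)/\log\alpha$ further rounds suffice. The part of this count that does not involve $\varepsilon$ is absorbed by the main term. A union bound over the $O(\log^2n)$ probes completes the proof. ∎

### G. Proof of Theorem 4

**One half-step.** Index time by half-steps. We describe an update of $L$; the other update is its transpose. Let $X_\star=U_\star\Sigma_\star V_\star^\top$. Let $E$ be the current error, put $z_t=\|E\|_F^2$, and let $V$ be an orthonormal basis of the range of $R$.

With $N=E-\nabla g$, the new iterate is $(X_\star+N)VV^\top$, and the new factor has the range of $(X_\star+N)V$. With $\mathbf e_k$ the $k$-th coordinate vector, define
$$x_k(t)=\inf\{\|a-v_k\|^2:\ a\in\operatorname{range}V,\ V_\star^\top a=\mathbf e_k\}.$$

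Let $B=C_1m$ and $\bar E=(E,-\nu)$. Splitting the fresh measurements along $\bar E$ and its complement gives
$$N=-sG+a_0\frac E{|\bar E|},\qquad s=\frac{\chi|\bar E|}B,\qquad a_0=\Big(1-\frac{\chi^2}B\Big)|\bar E|+s\frac{\langle\bar G,\bar E\rangle}{|\bar E|}.$$
Here $\chi$ is a chi variable with $B$ degrees of freedom, and $\bar G$ is an independent standard Gaussian with matrix part $G$. Given $\chi$, the matrix $N$ is Gaussian with covariance $s^2I$ minus a term of rank at most one. In particular, the new factor has rank $r$ almost surely.

Put $W=U_\star^\top(X_\star+N)V$. With probability at least $1-n^{-2}$,
$$s^2\le\frac{2(z_t+\nu^2)}B,\quad\|NV\|\le Cs\sqrt n,\quad\|U_\star^\top NV\|\le Cs\sqrt r,\quad\sigma_{r_\star}(W)\ge cs\sqrt r.\tag{8}$$
The first three bounds follow from Gaussian concentration, since $r\ge\log n$.

For the last, fix a unit vector $\mathbf e$. Then $\|W^\dagger\mathbf e\|^{-1}$ is the distance from $\mathbf e^\top W$ to the row space of $P_{\mathbf e}^\perp W$. Given $P_{\mathbf e}^\perp W$, this distance is at least $s$ times the norm of a shifted standard Gaussian of dimension $p=r-r_\star\ge r/2$. It is therefore below $c's\sqrt p$ with probability at most $(\sqrt e\,c')^p$. A union bound over a $\frac12$-net of size $5^{r_\star}\le5^p$, with $c'$ small, proves the claim.

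The vector $(X_\star+N)VW^\dagger\mathbf e_k$ is admissible for $x_k(t+1)$. Its distance from $u_k$ is at most $\|NV\|\|W^\dagger\mathbf e_k\|$. If $a=Va'$ is admissible for $x_k(t)$, then $Wa'=\sigma_k\mathbf e_k+U_\star^\top NVa'$, so (8) gives $\sigma_k\|W^\dagger\mathbf e_k\|\le C\|a\|$. Also $\|a\|^2=1+\|a-v_k\|^2$. Put $\rho=r/\gamma\le1/4$. For large $C_1$ we obtain
$$x_k(t+1)\le\min\Big\{n,\ \frac{z_t+\nu^2}{10\gamma\sigma_k^2}(1+x_k(t))\Big\}.\tag{9}$$
The new error is the orthogonal sum of $-X_\star(I-VV^\top)$ and $NVV^\top$. Hence
$$z_{t+1}\le\sum_k\sigma_k^2\min\{1,x_k(t)\}+\frac\rho{10}(z_t+\nu^2).\tag{10}$$

**Following the schedule.** We construct times $t_j$ such that, for all $t\ge t_j$ up to the final time,
$$z_t\le4w_{j-1}^2,\qquad x_k(t)\le\max\{1,\ n\Pi_k(j)^{-10}\}\quad\text{for every }k.\tag{11}$$
By (9) and (10), this holds for $j=1$ with $t_1=1$.

Assume (11). Then $x_k(t)\le1$ for $k\notin I_j$, so (9) and (10) give
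$$z_{t+2}\le d_j^2+\rho\,(\max\{z_t,z_{t+1}\}+\nu^2).$$
Iterating, for $t\ge t_j+2l$,
$$z_t\le\tfrac43(d_j^2+\rho\nu^2)+4\rho^lw_{j-1}^2.\tag{12}$$

If $j=J$ or $w_j\le\varepsilon$, take the least $l$ with $4\rho^lw_{j-1}^2\le\varepsilon^2$. Then (12) gives the claimed error, and we stop.

Otherwise take the least $l$ with $2\rho^lw_{j-1}^2\le w_j^2$. From time $t_j+2l$ on we have $z_t\le4w_j^2$, so (9) gives
$$x_k(t+1)\le\max\{1,x_k(t)\}/\Lambda_k(j).$$
If $\Lambda_k(j)\ge1$, ten such steps give the second bound of (11) for $j+1$. If $\Lambda_k(j)<1$, then $\Pi_k(j+1)=1$, and that bound follows directly from (9). So we may set $t_{j+1}=t_j+2l+10$.

The logarithms that define the successive values of $l$ telescope. Their sum is at most $CJ+C\log(w_0/\varepsilon)/\log(1/\rho)$, which gives the stated number of half-steps. ∎
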